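# Differentially Private Quantiles in One Scan

Claude

*Autonomous unpublished manuscript*

## Abstract

The approximate quantiles problem asks for $m$ points whose ranks in a dataset are close to $m$ prescribed targets. Let $b$ be the length of the data domain divided by the minimum distance between data points. Imola, Boninsegna, Keller, Aamand, Roy Chowdhury, and Pagh proved that maximum rank error $O((\log b+\log^2 m)/\varepsilon)$ is achievable under $\varepsilon$-differential privacy when the targets are far apart. We give a short, self-contained proof of their theorem, which also shows that the targets need not be far apart. We keep their idea of perturbing the targets with continual counting noise, but find all the quantiles in one left-to-right sparse vector scan. Each output probability is then an average of explicit products, and pure privacy follows by comparing these products factor by factor.

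## 1 Introduction

Let $X$ consist of $n$ points in $[0,b]$, any two at distance at least $1$. Given $0\le q_1\le\dots\le q_m\le 1$, we wish to privately release $z_1,\dots,z_m$ so that about $q_in$ data points lie below $z_i$. The main theorem of Imola et al. [12, Corollaries 5.2 and 5.3] achieves maximum rank error

$$O\!\left(\frac{\log b+\log m\,\log(m/\beta)}{\varepsilon}\right) \tag{1}$$

with failure probability about $\beta$. It has a pure and an approximate differential privacy (DP) version, and both require a gap between consecutive quantiles. This paper contributes the following.

- We prove (1) under pure DP for all quantiles, which gives both versions at once (Corollary 5.2). The proof consists of the standard analysis of binary tree noise, one comparison of products, and one union bound. All three are written out, and no external theorem is used.
- An optional extra step improves (1) to $O((\log(b/\beta)+\log^2m)/\varepsilon)$ (Corollary 5.3). Thus the bound in the abstract holds even with failure probability $1/b$.

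| Result | Privacy | Required gap | Error |
|---|---|---|---|
| [12, Corollary 5.2] | $\varepsilon$-DP | $\Omega\big(\frac{m\log m\log b}{\varepsilon n}\big)$ | (1) |
| [12, Corollary 5.3] | $(\varepsilon,\delta)$-DP | $\Omega\big(\frac{\log m\log(m/\delta)+\log b}{\varepsilon n}\big)$ | (1) |
| Corollary 5.2 below | $\varepsilon$-DP | none | (1) |

*Table 1: Each result covers both add/remove and substitute adjacency.*

### 1.1 Relation to Past Work

Kaplan, Schnapp, and Stemmer [13] obtained error $O(\log^2 m\,(\log b+\log m)/\varepsilon)$ by recursively splitting the data. To improve on this, Imola et al. [12] perturb the target ranks with continual counting noise [2, 5]. They cut a slice of the sorted data around each noisy rank and run the exponential mechanism on each slice.

Their privacy proof first restricts to noise vectors that give disjoint slices. It then constructs two injections between sets of such vectors, one for adding a point and one for removing a point. The excluded vectors contribute an additive $\delta$. For pure DP, this $\delta$ is pushed below $b^{-m}$ and absorbed by mixing in a uniform output, which is what forces the large gap. The later two-server protocol [16] also uses slices and a gap. We know of no other proof of the theorem.

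Our scan is a form of AboveThreshold, the basic step of the sparse vector technique [7], whose analysis for monotone queries appears in Lyu, Su, and Li [14]. Durfee [3] applies it with exponential noise to a single quantile, and handles several quantiles through the recursion of [13]. Dwork, Naor, Reingold, and Rothblum [6] partition the domain by successive noisy threshold tests, using the fact that a data point affects only one segment. They then count the segments with a binary tree. This answers all threshold queries with error $O((\log b+\log^2 n)/\varepsilon)$, which has $n$ where (1) has $m$. Henzinger, Sricharan, and Steiner [11] interleave such a partition with a continual counter.

**Our Approach.** We take the noisy ranks from [12] and use them as the thresholds of a scan in the style of [3, 6]. The contribution is this combination and its analysis. It lets us choose the shift of the noise that hides a data point *from the output*, whereas [12] chooses it from the noise. For a fixed output the shift is a constant vector, so there is no injectivity to prove and no event to exclude. Slices, the exponential mechanism, and the conversion from approximate to pure DP are no longer needed.

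**Limitations.** We prove the theorem of [12] with a different mechanism. Theirs accepts any private median routine as a black box, and ours does not. We assume exact real arithmetic and make no experimental comparison.

## 2 Background

A dataset is a finite multiset $X$ of points in $[0,b]$, where $b$ is a positive integer. Write $n=|X|$, $[m]=\{1,\dots,m\}$, and $\mathsf{rank}_X(y)=|\{x\in X:x\le y\}|$. Call $X$ *separated* if any two of its entries differ by at least $1$. In that case

$$\mathsf{rank}_X(0)\le 1,\qquad \mathsf{rank}_X(y)\le \mathsf{rank}_X(y-1)+1,\qquad \mathsf{rank}_X(b)=n. \tag{2}$$

As in [12], separation is assumed for utility only. A general interval whose length is $\psi$ times the minimum separation reduces to this case by rescaling, with $b=\lceil\psi\rceil$. Clipping an output to the original right endpoint does not change its rank.

For quantiles $Q=(q_1,\dots,q_m)$ and estimates $Z=(z_1,\dots,z_m)$, the error is

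$$\mathrm{Err}_X(Q,Z)=\max_{i\in[m]}\big|\mathsf{rank}_X(z_i)-\lfloor q_in\rfloor\big|.$$

Logarithms inside asymptotic bounds are taken to be at least $1$.

**Differential Privacy.** Two datasets are *add/remove adjacent* if one arises by inserting a point into the other. They are *substitute adjacent* if both arise by inserting a point into a common dataset.

**Definition 2.1** ([4]). A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP for an adjacency relation if $\Pr[\mathcal M(X)\in S]\le e^\varepsilon\Pr[\mathcal M(X')\in S]+\delta$ for all adjacent $X,X'$ and all output sets $S$. It is $\varepsilon$-DP if this holds with $\delta=0$.

Our output space is finite, so for $\varepsilon$-DP it suffices to compare the probabilities of single outputs.

## 3 Proposed Algorithm: ScanQuantiles

### 3.1 Technical Overview

A pointer $y$ moves through $0,1,\dots,b$ in $m$ rounds. Round $i$ advances the pointer until its rank roughly reaches a noisy target $t_i$, and reports that position. The next round continues from there.

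Inserting a data point raises by one every rank that the pointer sees after reaching it. To compensate, we want to raise all targets from some round onward. The noise must therefore hide the vectors

$$\mathbf e_j=\big(\mathbf 1[i\ge j]\big)_{i\in[m]},\qquad j\ge1,$$

where $\mathbf e_j=\mathbf 0$ for $j>m$. The noise of the binary tree mechanism [2, 5] does so. Put $L=\lceil\log_2(m+1)\rceil$. The following standard lemma is proved in Appendix A.

**Lemma 3.1.** *For every $\varepsilon_1>0$ there is a random vector $\mathbf N\in\mathbb R^m$ with the following properties.*

1. *For every $j\ge1$ and every bounded measurable $f:\mathbb R^m\to[0,\infty)$,*
$$e^{-\varepsilon_1}\,\mathbb E f(\mathbf N)\le \mathbb E f(\mathbf N+\mathbf e_j)\le e^{\varepsilon_1}\,\mathbb E f(\mathbf N).$$
2. *For every $\beta\in(0,1)$, with probability at least $1-\beta$ we have $\|\mathbf N\|_\infty\le 3L\ln(2m/\beta)/\varepsilon_1$.*

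The pointer stops according to coin tosses whose bias is given by

$$p(u)=\min\{1,e^{\varepsilon_2u}\}.$$

This function is nondecreasing and satisfies $p(u+1)\le e^{\varepsilon_2}p(u)$.

> **Algorithm 1: ScanQuantiles**
>
> **Input:** dataset $X$, public targets $\mathbf r\in\mathbb R^m$, parameters $\varepsilon_1,\varepsilon_2>0$.
>
> 1. Draw $\mathbf N$ as in Lemma 3.1. Set $\mathbf t\gets\mathbf r+\mathbf N$ and $y\gets0$.
> 2. For $i=1,\dots,m$:
>    - While $y<b$ and a fresh coin with heads probability $p(\mathsf{rank}_X(y)-t_i)$ lands tails, set $y\gets y+1$.
>    - Set $z_i\gets y$.
> 3. Return $Z=(z_1,\dots,z_m)$.

The thresholds $t_i$ need not be increasing, and several rounds may stop at the same position.

### 3.2 Implementation Details

The scan need not take $b$ steps. The positions split into at most $n+1$ runs of constant rank. Within one run and one round the coins have the same bias, so a single geometric random variable gives the number of tails before the first heads. Each such draw either ends the round or exhausts the run, so $n+m+1$ draws suffice. Including sorting and generating $\mathbf N$, the algorithm takes $O(n\log n+m\log m)$ arithmetic and sampling operations.

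## 4 Privacy Analysis

The results of this section are proved in Appendix B.

**Key Idea.** Fix a possible output $Z$, that is, integers $0\le z_1\le\dots\le z_m\le b$, and put $z_0=0$. The output determines which coins were tossed and how each landed. Its probability given the thresholds is therefore

$$P_X(Z\mid\mathbf t)=\prod_{i=1}^m\Bigg[\underbrace{p\big(\mathsf{rank}_X(z_i)-t_i\big)^{\mathbf 1[z_i<b]}}_{\text{heads}}\ \prod_{y=z_{i-1}}^{z_i-1}\underbrace{\Big(1-p\big(\mathsf{rank}_X(y)-t_i\big)\Big)}_{\text{tails}}\Bigg]. \tag{3}$$

The output also determines the round $j$ in which the pointer reaches an inserted point. Earlier rounds do not see that point. In later rounds, raising the threshold by one cancels it exactly. Only round $j$ remains, and its two natural thresholds give the two inequalities we need.

**Lemma 4.1.** *Let $X'$ arise by inserting a point $x$ into $X$, and fix an output $Z$. There is an index $j$, depending only on $x$ and $Z$, such that for all $\mathbf t\in\mathbb R^m$,*

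$$P_X(Z\mid\mathbf t)\le P_{X'}(Z\mid\mathbf t+\mathbf e_j)\qquad\text{and}\qquad P_{X'}(Z\mid\mathbf t+\mathbf e_{j+1})\le e^{\varepsilon_2}P_X(Z\mid\mathbf t).$$

Averaging over the noise gives pure privacy.

**Theorem 4.2.** *For any fixed targets $\mathbf r$, ScanQuantiles is $(\varepsilon_1+\varepsilon_2)$-DP under add/remove adjacency and $(2\varepsilon_1+\varepsilon_2)$-DP under substitute adjacency.*

## 5 Utility Analysis

A round is unlikely to stop far below its threshold, and it cannot advance once the threshold is reached. This gives the following bound. The results of this section are proved in Appendix C.

**Theorem 5.1.** *Let $X$ be separated, let $0\le r_1\le\dots\le r_m\le n$, and let $\beta\in(0,1)$. Run the scan with any fixed thresholds satisfying $\|\mathbf t-\mathbf r\|_\infty\le w$, and put $h=\ln(mb/\beta)/\varepsilon_2$. With probability at least $1-\beta$,*

$$r_i-w-h\le\mathsf{rank}_X(z_i)\le r_i+w+1\qquad\text{for all }i\in[m].$$

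### 5.1 The Guarantee under Pure and Approximate Differential Privacy

Like the algorithm of [12], ScanQuantiles takes public ranks as input. Under add/remove adjacency $n$ is itself private, so we compute the ranks from a noisy count. The result is the main theorem.

**Corollary 5.2** (Main theorem). *For all $\varepsilon>0$ and all $0\le q_1\le\dots\le q_m\le1$, there is a mechanism that is $\varepsilon$-DP under both adjacency relations and has the following guarantee. For every separated $X$ and every $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$\mathrm{Err}_X(Q,Z)\le 1+\frac3\varepsilon\Big(\ln b+(3L+2)\ln\frac{6m}{\beta}\Big).$$

This is the bound (1). The additive $1$ matters only for very large $\varepsilon$, and Remark C.1 removes it under the hypotheses of [12]. For $\beta=1/\mathrm{poly}(m)$ the error is $O((\log b+\log^2m)/\varepsilon)$. An $\varepsilon$-DP mechanism is $(\varepsilon,\delta)$-DP for every $\delta$, so the approximate version of the theorem follows too.

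### 5.2 Small Failure Probabilities

At $\beta=1/b$, the bound (1) contains the product $\log m\log b$. One rejection sampling step applied to the noise removes this product. The step is not needed for Corollary 5.2.

**Corollary 5.3.** *Corollary 5.2 also holds with the error bound $1+O\big((\log(b/\beta)+\log^2m)/\varepsilon\big)$.*

## 6 Conclusion

A single scan against thresholds perturbed by tree noise achieves the error bound of Imola et al., with a direct proof of pure privacy. They asked whether the gap requirement could be reduced, and the proof shows that it can be dropped. Recent lower bounds for continual counting [1, 10] imply that, for fixed $\varepsilon_1<1$, any noise with property 1 of Lemma 3.1 has $\mathbb E\|\mathbf N\|_\infty=\Omega(\log^2m)$. A different noise therefore cannot improve that term of our analysis. It remains to compare the scan with slicing and with the method of [9] on real data.

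## A Continual Counting Noise

### A.1 Proof of Lemma 3.1

Consider the dyadic intervals $\{k2^\ell+1,\dots,(k+1)2^\ell\}$ contained in $[m]$, where $0\le\ell<L$. Each index lies in at most $L$ of them. The binary expansion of $i$ partitions $[i]$ into a family $D_i$ of at most $L$ of them. Give each interval $I$ an independent Laplace variable $\eta_I$ with density proportional to $e^{-\varepsilon_1|u|/L}$, and set

$$N_i=\sum_{I\in D_i}\eta_I.$$

*Property 1.* Add $1$ to $\eta_I$ for every $I$ containing $j$. This turns $\mathbf N$ into $\mathbf N+\mathbf e_j$, since exactly $\mathbf 1[i\ge j]$ members of $D_i$ contain $j$. At most $L$ variables move, so the joint density changes by a factor in $[e^{-\varepsilon_1},e^{\varepsilon_1}]$.

*Property 2.* For $\lambda=\varepsilon_1/(2L)$ we have $\mathbb E e^{\pm\lambda\eta_I}=4/3$. Since $2^L\le 2m$, it follows that $\mathbb E e^{\pm\lambda N_i}\le(4/3)^L\le\sqrt{2m}$. Markov's inequality and a union bound give

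$$\Pr[\|\mathbf N\|_\infty>w]\le(2m)^{3/2}e^{-\lambda w}.$$

At $w=3L\ln(2m/\beta)/\varepsilon_1$ the right side is $\beta^{3/2}\le\beta$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

We have $\mathsf{rank}_{X'}(y)=\mathsf{rank}_X(y)+\mathbf 1[y\ge x]$. If $z_m<x$, then (3) is the same for $X$ and $X'$, and $j=m+1$ works. Otherwise let $j$ be the first index with $z_j\ge x$. In (3), replace $X$ by $X'$, and replace $\mathbf t$ by $\mathbf t+\mathbf e_j$ or by $\mathbf t+\mathbf e_{j+1}$.

A round $i<j$ involves only positions $y\le z_i<x$, so neither its ranks nor its threshold change. A round $i>j$ involves only positions $y\ge z_j\ge x$, so its ranks and its threshold all rise by one. Under either replacement, the factors of these rounds are unchanged. Now consider round $j$.

- With $\mathbf t+\mathbf e_j$, the argument of $p$ at position $y$ changes by $\mathbf 1[y\ge x]-1$. This is at most $0$, and equals $0$ at $y=z_j$. No tails factor decreases and the heads factor is unchanged, which proves the first inequality.
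- With $\mathbf t+\mathbf e_{j+1}$, the argument changes by $\mathbf 1[y\ge x]\in\{0,1\}$. No tails factor increases and the heads factor is multiplied by at most $e^{\varepsilon_2}$, which proves the second. ∎

### B.2 Proof of Theorem 4.2

Fix an output $Z$, and let $\pi(X)=\mathbb E\,P_X(Z\mid\mathbf r+\mathbf N)$ be its probability on input $X$. Let $X'$ arise by inserting a point into $X$. The index $j$ of Lemma 4.1 does not depend on $\mathbf N$, so that lemma and property 1 of Lemma 3.1 give

$$\pi(X)\le\mathbb E\,P_{X'}(Z\mid\mathbf r+\mathbf N+\mathbf e_j)\le e^{\varepsilon_1}\pi(X'),$$

$$\pi(X')\le e^{\varepsilon_1}\,\mathbb E\,P_{X'}(Z\mid\mathbf r+\mathbf N+\mathbf e_{j+1})\le e^{\varepsilon_1+\varepsilon_2}\pi(X).$$

This proves the add/remove claim. If $X''$ also arises by inserting a point into $X$, then $\pi(X')\le e^{\varepsilon_1+\varepsilon_2}\pi(X)\le e^{2\varepsilon_1+\varepsilon_2}\pi(X'')$, which proves the substitute claim. ∎

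## C Proofs for Section 5

### C.1 Proof of Theorem 5.1

At most one coin is tossed for each of the $mb$ pairs $(i,y)$ with $i\in[m]$ and $0\le y<b$. If $\mathsf{rank}_X(y)\le t_i-h$, that coin has heads probability at most $e^{-\varepsilon_2h}=\beta/(mb)$. So with probability at least $1-\beta$ no such coin lands heads. Assume this, and fix $i$.

*Lower bound.* If $z_i=b$, then $\mathsf{rank}_X(z_i)=n\ge r_i$. Otherwise round $i$ ended with heads, so $\mathsf{rank}_X(z_i)>t_i-h\ge r_i-w-h$.

*Upper bound.* If $z_i=0$, then $\mathsf{rank}_X(z_i)\le1$. Otherwise the pointer left $z_i-1$ on tails in some round $k\le i$. Since $p(u)=1$ for $u\ge0$, this forces

$$\mathsf{rank}_X(z_i-1)<t_k\le r_k+w\le r_i+w.$$

By (2), $\mathsf{rank}_X(z_i)<r_i+w+1$. ∎

### C.2 Proof of Corollary 5.2

Let $\tilde n=n+G$, where $\Pr[G=k]\propto e^{-\varepsilon|k|/3}$ for $k\in\mathbb Z$ (the geometric mechanism [8]). Run ScanQuantiles with targets $\lfloor q_i\tilde n\rfloor$ and $\varepsilon_1=\varepsilon_2=\varepsilon/3$.

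*Privacy.* Under add/remove adjacency, the probability of each value of $\tilde n$ changes by a factor of at most $e^{\varepsilon/3}$. Given that value, Theorem 4.2 contributes a factor $e^{2\varepsilon/3}$. Under substitution, the law of $\tilde n$ is unchanged and Theorem 4.2 contributes $e^\varepsilon$.

*Utility.* Let $r_i=\lfloor q_in\rfloor$. Since $G$ is an integer and $q_i\in[0,1]$, we have $|\lfloor q_i\tilde n\rfloor-r_i|\le|G|$. Also $\Pr[|G|>s]\le2e^{-\varepsilon s/3}$ for $s\ge 0$. By Lemma 3.1, with probability at least $1-2\beta/3$,

$$\|\mathbf t-\mathbf r\|_\infty\le|G|+\|\mathbf N\|_\infty\le w:=\frac3\varepsilon\Big(\ln\frac6\beta+3L\ln\frac{6m}\beta\Big).$$

Condition on such a $\mathbf t$ and apply Theorem 5.1 with failure probability $\beta/3$, so that $h=\frac3\varepsilon\ln\frac{3mb}\beta$. The error is at most $1+w+h$, which is at most the stated bound. ∎

**Remark C.1.** The gap conditions of [12] include $r_1\ge1$, and in that case the additive $1$ can be dropped. If $w+h\ge1/2$, then $1+w+h\le3(w+h)$. If $w+h<1/2$, subtract $1/2$ from every target, which does not affect privacy. The two cases in C.1 then give $r_i-1<\mathsf{rank}_X(z_i)<r_i+1$, so the error is zero.

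### C.3 Proof of Corollary 5.3

We reweight the noise in the manner of the exponential mechanism [15]. Take $\mathbf N$ from Lemma 3.1 with parameter $\varepsilon_1/2$, and set

$$w_0=\frac{6L\ln(4m)}{\varepsilon_1},\qquad a(\mathbf v)=\min\big\{1,\,e^{-\varepsilon_1(\|\mathbf v\|_\infty-w_0)/2}\big\}.$$

Draw copies of $\mathbf N$, accepting each with probability $a(\mathbf N)$, and let $\mathbf N^*$ be the first one accepted. Property 2 with $\beta=1/2$ gives $A:=\mathbb E\,a(\mathbf N)\ge1/2$, so at most two draws are needed in expectation. The law of $\mathbf N^*$ is given by $\mathbb E f(\mathbf N^*)=\mathbb E[f(\mathbf N)a(\mathbf N)]/A$.

A shift by $\mathbf e_j$ changes $\|\mathbf v\|_\infty$ by at most $1$, and hence changes $a$ by a factor of at most $e^{\varepsilon_1/2}$. Applying property 1 to the function $fa$ gives

$$\mathbb E[f(\mathbf N+\mathbf e_j)a(\mathbf N)]\le e^{\varepsilon_1/2}\,\mathbb E[(fa)(\mathbf N+\mathbf e_j)]\le e^{\varepsilon_1}\,\mathbb E[(fa)(\mathbf N)].$$

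The matching lower bound follows in the same way. Thus $\mathbf N^*$ has property 1 with parameter $\varepsilon_1$, which is the only fact about the noise used in Theorem 4.2.

Finally, $\Pr[\|\mathbf N^*\|_\infty>w_0+s]\le e^{-\varepsilon_1s/2}/A\le2e^{-\varepsilon_1s/2}$. Repeat C.2 with $\mathbf N^*$ in place of $\mathbf N$. The term $3L\ln(6m/\beta)$ in $w$ becomes $6L\ln(4m)+2\ln(6/\beta)$, so $w+h=O((\log(b/\beta)+\log^2m)/\varepsilon)$. ∎
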